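# Exact POMDP Updates in Smoothed Output-Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Exact value iteration for a partially observable Markov decision process (POMDP) repeats a single operation. The *update* takes a set of vectors $\mathcal V_{t-1}$ representing one value function and returns the smallest set $\mathcal V_t$ representing the next. The main theorem on the witness algorithm [Littman, 1994, Theorem 6] bounds the cost of an update by a polynomial in the input length $L$ and in $\sum_a|\mathcal Q_t^a|$, the total size of the Q-functions. This sum can be exponentially larger than the answer, and Section 7.1 of that report raises the question of avoiding it. In the worst case, time polynomial in $L$ and $|\mathcal V_t|$ is impossible unless RP = NP [Littman *et al.*, 1995].

This paper shows that a small amount of noise removes the dependence on the Q-functions, at quasi-polynomial cost. We give a deterministic, exact algorithm that meets the witness bound on every input. If each action's reward receives a random bonus, whose mean is any fixed fraction of the range of values, then with probability 0.99 the algorithm solves the resulting update in time

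$$\mathrm{poly}(L)\cdot(2|\mathcal V_t|)^{O(\log^3L)}$$

(Theorem 4). Without noise, only those parts of the Q-functions that come close to optimal need to be built (Theorem 3). Under standard hypotheses, the quasi-polynomial cost cannot be avoided in either result (Theorem 5).

### 1.1 An example scenario

A technician can either attempt a repair or run a diagnostic test with $m$ possible readings. Each reading is followed by a yes-or-no decision, so there are $2^m$ plans that begin with the test. Each of them may be the best way to use the test under some belief about the machine.

Suppose, however, that testing is worthwhile only when the machine is probably healthy, and that one plan serves all such beliefs. The value function then needs a single testing plan, while the Q-function for testing needs $2^m$. An exact algorithm has to establish that the other plans are useless, preferably without listing them. Section 7.2 gives a numerical version of this scenario.

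### 1.2 Notation

The model has states $\mathcal S$, actions $\mathcal A$, observations $\mathcal O$, transition probabilities $T[s,a,s']$, observation probabilities $O[s',a,o]$, rewards $R[s,a]$ and discount factor $\gamma$. Let $n=|\mathcal S|$ and $R_a=R[\cdot,a]$. A *belief* is a probability vector on $\mathcal S$, and $e_s$ denotes a unit vector.

For each action and observation, define the set of vectors

$$G_{a,o}=\Big\{\Big(\gamma\sum_{s'}T[s,a,s']\,O[s',a,o]\,\alpha[s']\Big)_{s\in\mathcal S}:\ \alpha\in\mathcal V_{t-1}\Big\}.$$

A *candidate* for $a$ is a vector $R_a+\sum_og_o$ with each $g_o\in G_{a,o}$. The choices $g_o$ specify its policy tree. Let $P_a$ be the convex hull of the candidates for $a$, and let $P$ be the convex hull of all candidates. Thus $P_a$ is the Minkowski sum $R_a+\sum_o\mathrm{conv}\,G_{a,o}$. For $x\in\mathbb R^{\mathcal S}$, put

$$Q_t^a(x)=\max_{\alpha\in P_a}\alpha\cdot x,\qquad V_t(x)=\max_{\alpha\in P}\alpha\cdot x.$$

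On beliefs, these are the usual Q-functions and value function. The set $\mathcal Q_t^a$ consists of the vectors that are the unique maximizer over $P_a$ at some belief. The set $\mathcal V_t$ is defined in the same way from $P$. By continuity, the belief can always be chosen with positive entries. These sets are the minimal representations of $Q_t^a$ and $V_t$ on belief space.

The *spread* of a set of vectors is the largest value of $\alpha[s]-\alpha'[s]$ over members $\alpha,\alpha'$ and states $s$. We write $D$ for the spread of $\mathcal V_t$ and $\Delta$ for the spread of the set of all candidates.

### 1.3 Objective

The input is a rational model and a nonempty finite set $\mathcal V_{t-1}$ of rational vectors, of total bit length $L$. The required output is exactly $\mathcal V_t$. We make no general position assumption.

Besides the worst case, we consider a smoothed model in the sense of [Spielman and Teng, 2004]. An adversary fixes the input. Each $R[s,a]$ is then replaced by $R[s,a]+\xi_a$, and everything else, including $\mathcal V_{t-1}$, is left alone. The *bonuses* $\xi_a$ are independent exponential variables of mean $\sigma$, rounded down to multiples of a rational mesh $\mu>0$ so that they can be written down. The algorithm receives the perturbed instance and must solve it exactly.

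### 1.4 Implementation

The only external routine we need solves rational linear programs in polynomial time [Schrijver, 1986]. It also decides systems with strict inequalities, by maximizing a common slack. Running times count bit operations.

## 2 Competitive vectors

This section identifies the part of each Q-function that the algorithm will visit, and shows how to move around in it.

### 2.1 Regions and neighbors

The *region* of $\alpha\in\mathcal Q_t^a$ is the set of beliefs $b$ with $\alpha\cdot b=Q_t^a(b)$. For $\delta\ge0$, call the pair $(a,\alpha)$ *$\delta$-competitive* if $\alpha\in\mathcal Q_t^a$ and some belief $b$ satisfies

$$\alpha\cdot b=Q_t^a(b)\ge V_t(b)-\delta.$$

Let $M(\delta)$ be the number of such pairs. It is nondecreasing in $\delta$, and

$$|\mathcal V_t|\le M(\delta)\le\sum_a|\mathcal Q_t^a|.$$

The following operations do not require any Q-function to be listed. Each vertex of $P_a$ is stored with its choices $g_o$. The proof is in Section 7.3.

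**Lemma 1** *(Local operations): Each of the following takes time polynomial in $L$ and the length of its arguments.*

1. `seed`$(a,c)$ *returns a member of $\mathcal Q_t^a$ whose region contains the belief $c$.*
2. `neighbors`$(a,\alpha)$ *lists the vertices of $P_a$ joined to the vertex $\alpha$ by an edge.*
3. `competitive`$(a,\alpha,\delta)$ *decides, for a vertex $\alpha$ of $P_a$, whether $(a,\alpha)$ is $\delta$-competitive.*
4. `needed`$(\alpha)$ *decides whether a candidate $\alpha$ belongs to $\mathcal V_t$.*

### 2.2 Reaching an optimal vector

To find a vector, it is enough to start from a belief at which that vector is nearly optimal.

**Lemma 2** *(Competitive path): Let $\alpha\in\mathcal Q_t^a$, and let $b,c$ be beliefs with $\alpha\cdot b=V_t(b)$ and $\alpha\cdot c\ge V_t(c)-\delta$. Let $\alpha_0\in\mathcal Q_t^a$ have $c$ in its region. Then $P_a$ has an edge path from $\alpha_0$ to $\alpha$ whose vertices all form $\delta$-competitive pairs with $a$.*

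**Proof:** The function $V_t(z)-\alpha\cdot z$ is convex and is at most $\delta$ at both $b$ and $c$. Hence

$$Q_t^a(z)\ge\alpha\cdot z\ge V_t(z)-\delta\qquad\text{for all }z\in[c,b].$$

It therefore suffices to find a path of members of $\mathcal Q_t^a$ whose regions meet $[c,b]$.

The *normal cone* of a face of $P_a$ is the closed set of $x\in\mathbb R^{\mathcal S}$ that are maximized on that whole face. A face of dimension $j$ has a normal cone of dimension $n-j$.

The positive vectors at which $\alpha_0$ is the unique maximizer form a nonempty open set. Its closure contains $c$, since we can move from $c$ toward any of its points. The same holds for $\alpha$ and $b$. Choose sequences $c_i\to c$ and $b_i\to b$ in these two open sets so that:

- $c_i$ is outside the linear span of every normal cone of dimension less than $n$;
- $b_i$ is outside the linear span of $C\cup\{c_i\}$ for every normal cone $C$ of dimension at most $n-2$.

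Each condition excludes only finitely many proper subspaces.

By the first condition, the maximizer along $[c_i,b_i]$ is a single vertex except at finitely many points. By the second, the maximizing face at each exceptional point is an edge. That edge contains the maximizers on either side. We obtain an edge path from $\alpha_0$ to $\alpha$. Its vertices lie in $\mathcal Q_t^a$ because the segment is positive, and none is revisited because normal cones are convex.

There are finitely many such paths, so one occurs for infinitely many $i$. Since normal cones are closed, the cone of each vertex on that path meets $[c,b]$. □

## 3 The effect of random bonuses

An adversary can make $M(\delta)$ enormous while keeping $\mathcal V_t$ small. This section shows that such instances are unlikely to survive the perturbation. If there is only one action then $M(\delta)=|\mathcal V_t|$, so we assume at least two.

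### 3.1 Crossing a single threshold

A bonus raises a Q-function by a constant on belief space. It changes neither its regions nor its size. In this subsection, $Q_t^a$ and $\mathcal Q_t^a$ refer to the unperturbed input. For $\alpha\in\mathcal Q_t^a$, define

$$y_{a,\alpha}=\min_{b\text{ in the region of }\alpha}\Big(\max_{a'\ne a}\big(Q_t^{a'}(b)+\xi_{a'}\big)-\alpha\cdot b\Big).$$

This quantity does not depend on $\xi_a$. Let

$$f_a(\xi)=\big|\{\alpha\in\mathcal Q_t^a:\ \xi_a>y_{a,\alpha}\}\big|.$$

We use three facts about these counts.

- **(F1)** $f_a$ is nonincreasing in $\xi_{a'}$ for each $a'\ne a$.
- **(F2)** $f_a(\xi)$ is at most the size of the perturbed output. If $\xi_a>y_{a,\alpha}$, the shifted vector beats all other actions strictly at some point of its region. A small move toward a belief where $\alpha$ is the unique maximizer over $P_a$ makes it the unique maximizer overall.
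- **(F3)** If $h>\delta$, the perturbed instance has at most $f_a(\xi+he_a)$ $\delta$-competitive pairs with action $a$. Indeed, the shift of $\alpha$ is $\delta$-competitive exactly when $\xi_a+\delta\ge y_{a,\alpha}$.

Apart from independence, the only property of the noise we need is that, for every real $y$ and every positive multiple $h$ of $\mu$,

$$\Pr(\xi_a>y-h)\le e^{h/\sigma}\Pr(\xi_a>y).\tag{1}$$

This follows from $\Pr(\xi_a>y)=\min\{1,e^{-(\lfloor y/\mu\rfloor+1)\mu/\sigma}\}$.

**Lemma 3** *(Single threshold): Let $X$ be a positive integer and $h$ a positive multiple of $\mu$. The probability that*

$$\max_af_a(\xi)<X\le\max_af_a(\xi+he_a)$$

*is at most $e^{h/\sigma}-1$, whatever the number of actions.*

**Proof:** Let $E_a$ be the event that $f_{a'}(\xi)<X$ for all $a'\neq a$. Define

$$B_a=E_a\cap\{f_a(\xi)<X\le f_a(\xi+he_a)\},\qquad U_a=E_a\cap\{f_a(\xi)\ge X\}.$$

The event in the lemma is $\bigcup_aB_a$. The events $U_a$ are pairwise disjoint, so it suffices to show that

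$$\Pr(B_a)\le(e^{h/\sigma}-1)\Pr(U_a).\tag{2}$$

Condition on all bonuses except $\xi_a$. If no value of $\xi_a$ produces $B_a$, the conditional form of (2) is immediate. Otherwise, let $y$ be the $X$th smallest of the numbers $y_{a,\alpha}$. Then $f_a(\xi)\ge X$ exactly when $\xi_a>y$, and $B_a$ implies $y-h<\xi_a\le y$.

In particular, some value $\xi_a\le y$ produces $E_a$. By (F1), every larger value also produces $E_a$. Hence $\xi_a>y$ implies $U_a$. By (1),

$$\Pr(y-h<\xi_a\le y)\le(e^{h/\sigma}-1)\Pr(\xi_a>y).$$

This proves the conditional form of (2), and averaging proves (2). □

### 3.2 Bounding the number of competitive vectors

Let $J$ be the least positive integer with $2^{2^J}>\max_a|\mathcal Q_t^a|$. It does not depend on the bonuses. Since $|\mathcal Q_t^a|\le|\mathcal V_{t-1}|^{|\mathcal O|}$, we have $J=O(\log L)$.

**Theorem 1** *(Few near misses): Let $0<p<1$ and $\delta=p\sigma/(4J)$, and suppose $\mu\le\delta$. With probability at least $1-p$, the perturbed instance satisfies*

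$$M(\delta)\le|\mathcal A|\,|\mathcal V_t|^2.$$

**Proof:** Let $h$ be the largest multiple of $\mu$ not exceeding $2\delta$, so that $h>\delta$. Apply Lemma 3 with $X=2^{2^j}$ for $j=0,\dots,J-1$. Since $h/\sigma\le1$, the probability that any of these $J$ events occurs is at most

$$J(e^{h/\sigma}-1)\le2Jh/\sigma\le p.$$

Suppose none occurs. Let $X=2^{2^j}$, with $j\ge0$ as small as possible subject to $X>|\mathcal V_t|$. Then $X-1\le|\mathcal V_t|^2$, and (F2) gives $f_a(\xi)<X$ for every $a$.

If $j<J$, it follows that $f_a(\xi+he_a)<X$ for every $a$. If $j\ge J$, the same is true because $|\mathcal Q_t^a|<X$. By (F3), each action has at most $X-1$ competitive pairs. □

Both sides of this inequality refer to the same draw of the bonuses. This is what will let us bound the running time by the size of the answer actually returned.

## 4 Certifying a set of starting beliefs

Lemma 2 needs a starting belief $c$ for each vector of $\mathcal V_t$. We use the *$k$-grid*, the beliefs whose entries are multiples of $1/k$. To stop safely, the algorithm must know a tolerance $\delta$ for which the grid serves every vector of $\mathcal V_t$, including those it has not found. This section computes such a tolerance directly from the input.

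### 4.1 A prediction game

Consider a game of $k$ rounds. In each round a player chooses $\beta\in P$, an opponent chooses a state $s$, and the player earns $\beta[s]$. Let $x$ count how often each state has been chosen, and let $|x|=\sum_sx[s]$. The player's final regret is $V_t(x)$ minus the total earned.

We compute the minimax regret by backward induction, rounding upward to keep the numbers short. Let $Z$ be a common denominator, of polynomial bit length, for the entries of all the $R_a$ and all members of the $G_{a,o}$. Put $\kappa=1/(5kZ)$, and let $\lceil\cdot\rceil_\kappa$ round up to a multiple of $\kappa$. For nonnegative integer vectors $x$ with $|x|\le k$, define

$$\Phi(x)=\begin{cases}V_t(x),&|x|=k,\\ \Big\lceil\min\limits_{\beta\in P}\max\limits_s\big(\Phi(x+e_s)-\beta[s]\big)\Big\rceil_\kappa,&|x|<k.\end{cases}\tag{3}$$

The tolerance is $\delta_k=\Phi(0)/k$.

Each minimization is a linear program of polynomial size. By the usual formulation for the convex hull of a union [Balas, 1998], $P$ consists of the vectors

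$$\sum_a\Big(\omega_aR_a+\sum_o\sum_{g\in G_{a,o}}\omega_{a,o,g}\,g\Big),\qquad\omega\ge0,\quad\sum_a\omega_a=1,\quad\sum_g\omega_{a,o,g}=\omega_a\ \text{ for all }a,o.$$

Each $\Phi(x)$ is a multiple of $\kappa$ of magnitude at most $k2^{\mathrm{poly}(L)}$. There are $\binom{n+k}{k}$ vectors $x$. Thus $\delta_k$ can be computed in time $\binom{n+k}{k}\mathrm{poly}(L,\log k)$.

### 4.2 Sufficiency of the tolerance

**Lemma 4** *(Grid certificate): We have $\delta_k\ge0$. For every $\alpha\in\mathcal V_t$, some point $c$ of the $k$-grid satisfies $\alpha\cdot c\ge V_t(c)-\delta_k$.*

**Proof:** Let $\beta_x$ be a minimizer in (3), so that $\Phi(x+e_s)\le\Phi(x)+\beta_x[s]$ for all $s$. Choose a belief $b$ with $\alpha\cdot b=V_t(b)$. Draw $s_1,\dots,s_k$ independently from $b$, and let $x_j=e_{s_1}+\dots+e_{s_j}$. Telescoping gives

$$V_t(x_k)\le k\delta_k+\sum_{j=0}^{k-1}\beta_{x_j}[s_{j+1}].$$

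Given $s_1,\dots,s_j$, the term with index $j$ has expectation $\beta_{x_j}\cdot b\le V_t(b)$. The grid point $c=x_k/k$ therefore satisfies $E[V_t(c)]\le\delta_k+V_t(b)$. Since $E[\alpha\cdot c]=V_t(b)$,

$$E[V_t(c)-\alpha\cdot c]\le\delta_k.$$

The quantity inside the expectation is nonnegative, and some outcome is no larger than its mean. □

### 4.3 Bounding the tolerance

For $\epsilon\ge0$, let $N(\epsilon)$ be the least size of a set $\mathcal U\subseteq\mathcal V_t$ with $\max_{u\in\mathcal U}u\cdot b\ge V_t(b)-\epsilon$ at all beliefs. Thus $N(\epsilon)\le N(0)=|\mathcal V_t|$. The next proof is the standard analysis of exponential weights [Cesa-Bianchi and Lugosi, 2006]. The algorithm never needs to find $\mathcal U$.

**Lemma 5** *(Size of the tolerance): For all $k\ge1$ and $\epsilon\ge0$,*

$$\delta_k\le\epsilon+D\sqrt{\ln(2N(\epsilon))/k}.$$

**Proof:** If $D=0$, then $\mathcal V_t$ is a single vector $\alpha$, which dominates all of $P$ coordinatewise. Induction gives $\Phi(x)=\alpha\cdot x$, with no rounding, and so $\delta_k=0$.

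Otherwise $D\ge1/Z$, so $\kappa\le D/(5k)$. Take a set $\mathcal U$ as above, of size $N=N(\epsilon)$. For $\lambda>0$, define

$$\Psi(x)=k\epsilon+\frac1\lambda\ln\sum_{u\in\mathcal U}e^{\lambda u\cdot x}+(k-|x|)\Big(\frac{\lambda D^2}8+\kappa\Big).$$

We show by backward induction that $\Phi\le\Psi$. For $|x|=k$, this follows from the choice of $\mathcal U$.

For $|x|<k$, draw $u\in\mathcal U$ with probability proportional to $e^{\lambda u\cdot x}$, and let $\beta=E[u]\in P$. The variable $u[s]$ lies in an interval of length $D$, so Hoeffding's lemma gives

$$\frac1\lambda\ln E\big[e^{\lambda u[s]}\big]\le\beta[s]+\frac{\lambda D^2}8.$$

Equivalently, $\Psi(x+e_s)-\beta[s]\le\Psi(x)-\kappa$ for every $s$. Using this $\beta$ in (3) completes the induction.

Taking $x=0$ and the infimum over $\lambda$ yields

$$\delta_k\le\epsilon+D\sqrt{\frac{\ln N}{2k}}+\frac D{5k}.$$

The lemma follows because $1/5<(1-1/\sqrt2)\sqrt{\ln2}$. □

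## 5 The seeded search algorithm

This section combines the grid, the tolerance and the local operations into an exact update.

### 5.1 Basic approach

The algorithm works with a budget $B$. It selects the finest grid that the budget allows and computes its tolerance. From every grid point, and for every action, it then searches through competitive pairs. If it finds more than $B$ of them, it starts over with twice the budget. Table 1 gives the pseudocode. The algorithm has no accuracy or noise parameters.

```
update(V_{t-1}, model) := {
    B := n + 1
    loop {
        k := largest integer with binomial(n+k, k) ≤ B
        δ := Φ(0)/k, computed from Equation 3
        W := explore(k, δ, B)
        if (W ≠ nil) return { α : (a, α) in W and needed(α) }
        B := 2B
    }
}

explore(k, δ, B) := {
    W := {}
    agenda := { (a, seed(a, c)) : a in A, c in the k-grid }
    while (agenda is not empty) {
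        remove a pair (a, α) from agenda
        if ((a, α) not in W and competitive(a, α, δ)) {
            add (a, α) to W
            if (|W| > B) return nil
            foreach α' in neighbors(a, α)
                add (a, α') to agenda
        }
    }
    return W
}
```

Table 1: The seeded search algorithm. Sets are stored in balanced search trees.

### 5.2 Correctness

**Theorem 2** *(Exactness): On every input,* `update` *halts and returns $\mathcal V_t$.*

**Proof:** Once $B\ge\sum_a|\mathcal Q_t^a|$, the search cannot exceed its budget, so the algorithm halts. Every returned vector has passed `needed`, and so lies in $\mathcal V_t$.

Conversely, let $\alpha\in\mathcal V_t$. It is a candidate for some action $a$, and hence lies in $\mathcal Q_t^a$. In the final round, Lemma 4 gives a grid point $c$ with $\alpha\cdot c\ge V_t(c)-\delta_k$. Lemma 2 gives a path of $\delta_k$-competitive pairs from `seed`$(a,c)$ to $\alpha$. The search ran to completion, so it accepted every pair on this path. □

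### 5.3 Analysis of running time

We begin with arbitrary inputs.

**Theorem 3** *(Worst-case running time): The algorithm runs in time $\mathrm{poly}(L)\sum_a|\mathcal Q_t^a|$. Simultaneously for all $\epsilon\ge0$ and $\eta>0$, it also runs in time*

$$\mathrm{poly}(L)\Big((n+1)^{\lceil(D/\eta)^2\ln(2N(\epsilon))\rceil}+M(\epsilon+\eta)\Big).$$

*The polynomial does not depend on $\epsilon$ or $\eta$.*

**Proof:** In a round with budget $B$, we have $k\le B$, and (3) has at most $B$ entries. There are at most $|\mathcal A|B$ seeds. At most $B$ pairs are expanded, each with $\mathrm{poly}(L)$ neighbors. By Lemma 1, the round costs $B\,\mathrm{poly}(L,\log B)$, including any calls to `needed`.

The last budget is at most $2\max\{n+1,\sum_a|\mathcal Q_t^a|\}$, so $\log B$ is always polynomial in $L$. Because budgets double, the total cost is $\mathrm{poly}(L)$ times the last budget. This proves the first bound.

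For the second, let $k^*=\lceil(D/\eta)^2\ln(2N(\epsilon))\rceil$, and consider any round with

$$B\ge\max\{(n+1)^{k^*},\,M(\epsilon+\eta)\}.$$

Since $\binom{n+k^*}{k^*}\le(n+1)^{k^*}$, this round uses $k\ge k^*$. Lemma 5 gives $\delta_k\le\epsilon+\eta$. The search therefore accepts at most $M(\epsilon+\eta)\le B$ pairs, and the round is the last. □

We can now prove the main result. In its statement, $\Delta$ refers to the adversary's input, while $L$ and $\mathcal V_t$ refer to the perturbed instance.

**Theorem 4** *(Smoothed running time): Fix any input, any $\sigma>0$ and any $0<p<1$. Add bonuses as in Section 1.3, with mesh $\mu\le p\sigma/(4J)$. The algorithm always returns the exact update of the perturbed instance. With probability at least $1-p$, it does so in time*

$$\mathrm{poly}(L)\Big((n+1)^{\left\lceil64\left(\frac{\Delta J}{p\sigma}\right)^2\ln(2|\mathcal V_t|)\right\rceil}+|\mathcal V_t|^2\Big),\qquad\text{where }J=O(\log L).$$

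**Proof:** We first show that the perturbed output has spread $D\le2\Delta$, however large the bonuses are. Suppose it contains $\alpha+\xi_a\mathbf 1$ and $\alpha'+\xi_{a'}\mathbf 1$, where $\alpha,\alpha'$ are unperturbed candidates. At a belief $b$ where the first is optimal,

$$\xi_{a'}-\xi_a\le(\alpha-\alpha')\cdot b\le\Delta.$$

By symmetry $|\xi_a-\xi_{a'}|\le\Delta$, so the two vectors differ by at most $2\Delta$ in each coordinate.

Now apply Theorem 3 to the perturbed instance, with $\epsilon=0$ and $\eta=p\sigma/(4J)$. Then $N(0)=|\mathcal V_t|$ and $(D/\eta)^2\le64(\Delta J/(p\sigma))^2$. By Theorem 1, $M(\eta)\le|\mathcal A||\mathcal V_t|^2$ with probability at least $1-p$. □

For fixed $p$ and $\sigma/\Delta$, this gives the bound in the introduction. The time remains quasi-polynomial in $L$ and $|\mathcal V_t|$ when $p$ and $\sigma/\Delta$ are inverse polylogarithmic in $L$. For example, we may take $\sigma$ of order $\Delta/\log^2L$. With high probability, even the largest bonus is then a vanishing fraction of $\Delta$.

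## 6 Limits on further improvement

This section shows that the quasi-polynomial terms in Theorems 3 and 4 are needed.

### 6.1 Hypotheses

Fix constants $d\ge1$ and $0<\zeta\le1$. The *gap problem* takes a 3-CNF formula on $v$ variables, each occurring in at most $d$ clauses. It asks us to distinguish satisfiable formulas from *far* ones, in which every assignment falsifies at least $\zeta v$ clauses. We use two standard hypotheses, both for randomized algorithms.

- The exponential time hypothesis (ETH) says that 3-SAT has no subexponential-time algorithm. By sparsification [Impagliazzo *et al.*, 2001] and PCPs of quasi-linear size [Dinur, 2007], it implies that for some $d,\zeta$ the gap problem cannot be solved in time $2^{O(\sqrt v)}$.
- Gap-ETH [Dinur, 2016, Manurangsi and Raghavendra, 2017], in its bounded-occurrence form, says that for some $d,\zeta$ and $\nu>0$ the gap problem cannot be solved in time $O(2^{\nu v})$.

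Put $\rho=\zeta/(6d)$.

### 6.2 An update with two actions

One action will evaluate a free game, as in [Aaronson *et al.*, 2014]. The other will penalize beliefs with uneven marginals, a device also used in [Braverman *et al.*, 2015].

The construction takes an integer $q\le v$, a rational $w\in(0,1]$ and a set $\mathcal T\subseteq\{-1,1\}^q$ such that

$$\max_{\tau\in\mathcal T}\tau\cdot z\ge w\|z\|_1\qquad\text{for all }z\in\mathbb R^q.\tag{4}$$

The whole cube satisfies (4) with $w=1$. Smaller families are supplied by the following lemma, proved in Section 7.4.

**Lemma 6** *(Small sign families): For positive integers $j,r$ and $q=j^2r$, there is a set $\mathcal T$ of size at most $11^r(q+1)^2$ satisfying (4) with $w=1/(2j)$.*

Divide the variables into $q$ blocks of size $\ell=\lceil v/q\rceil$, padding with unused variables. Then $q\ell\le2v$. Each clause shares a block with fewer than $Y=3d\ell$ other clauses. We can therefore color the clauses greedily with colors $1,\dots,Y$ so that clauses of the same color touch disjoint sets of blocks.

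A *selection* $\pi$ for a color picks one literal from each clause of that color. Each color has at most $3^q$ selections. For an assignment $x\in\{0,1\}^\ell$ to block $i$, let $\mathrm{ok}(\pi,i,x)$ be 0 if $\pi$ picks a literal in block $i$ that $x$ falsifies, and 1 otherwise.

The states are the triples $(i,x,y)$ with $0\le y\le Y$. Both actions preserve $i$ and $x$. The action *play* redraws $y$ uniformly from $\{1,\dots,Y\}$, and the action *guard* sets $y=0$. The observation is the new $y$. Rewards are zero and $\gamma=1/2$. The set $\mathcal V_{t-1}$ contains two kinds of vectors.

- For each color $y$ and selection $\pi$ for it, there is a vector equal to $2w\,\mathrm{ok}(\pi,i,x)$ at the states $(i,x,y)$, and zero elsewhere.
- For each $\tau\in\mathcal T$, with mean entry $\bar\tau$, there is a vector equal to $2\big(w(1-\rho/2)+\tau_i-\bar\tau\big)$ at the states $(i,x,0)$, and zero elsewhere.

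For a belief $b$, write $b(i,x)$ and $b(i)$ for its marginals, and put $z_i=b(i)-1/q$. The definitions and (4) give

$$Q_t^{\rm guard}(b)=w(1-\rho/2)+\max_{\tau\in\mathcal T}\tau\cdot z\ \ge\ w\big(1-\rho/2+\|z\|_1\big),\tag{5}$$

$$Q_t^{\rm play}(b)=wF(b),\qquad F(b)=\frac1Y\sum_{y=1}^Y\ \max_{\pi\text{ for }y}\ \sum_{i,x}b(i,x)\,\mathrm{ok}(\pi,i,x).$$

In particular $|\mathcal Q_t^{\rm guard}|\le|\mathcal T|$. All candidates have entries in $[-2,3]$, so $D\le\Delta\le5$.

**Lemma 7** *(Gap): If the formula is satisfiable, then $Q_t^{\rm play}=Q_t^{\rm guard}+w\rho/2$ at some belief. If it is far, then $Q_t^{\rm play}\le Q_t^{\rm guard}-w\rho/2$ at every belief.*

**Proof:** An assignment $(x_1,\dots,x_q)$ defines marginals that put mass $1/q$ on each $(i,x_i)$. These have $z=0$. If the assignment is satisfying, selecting true literals gives $F=1$, which proves the first claim.

Suppose the formula is far, and take the marginals of any assignment. Under any selection, each falsified clause of the given color makes $\mathrm{ok}$ vanish on a different block. Hence $F\le1-\zeta v/(qY)\le1-\rho$.

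Any marginals with $z=0$ are a mixture of such assignment marginals: draw each $x_i$ independently from its conditional distribution. Since $F$ is convex, $F\le1-\rho$ whenever $z=0$.

For a general belief, reset the mass of each block to $1/q$, keeping its conditional distribution (or choosing any, if its mass is zero). This moves the marginals by $\|z\|_1$ in the 1-norm. Since $\mathrm{ok}$ takes values in $[0,1]$, we get $F(b)\le1-\rho+\|z\|_1$. Comparison with (5) finishes the proof. □

### 6.3 Lower bounds

**Theorem 5** *(Necessity of the exponent): Assume Gap-ETH. There are constants $c_0,\theta_0>0$ such that the following holds for every fixed rational $\theta\in(0,\theta_0]$. Put $K=n^{c_0\theta^{-2}\ln(2|\mathcal V_t|)}$.*

1. *No exact update algorithm runs in time $K\cdot\mathrm{poly}(L,M(\theta D))$ on all inputs.*
2. *No exact update algorithm runs in time $K\cdot\mathrm{poly}(L,|\mathcal V_t|)$ with probability at least $1/2$ for all inputs and all $\sigma\ge\theta\Delta$, with mesh as in Theorem 4.*

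*Under ETH alone, both statements hold with $K=1$ for some constant $\theta>0$.*

**Proof:** Suppose the parameters satisfy

$$5\theta\le w\rho/10.\tag{6}$$

We first turn either algorithm into a test for the gap problem. Run it for its claimed time bound, with $|\mathcal T|$ substituted for $|\mathcal V_t|$ and for $M(\theta D)$. Answer "far" exactly when it halts and returns only candidates for guard.

In case 1, if the formula is far, Lemma 7 and $\theta D<w\rho/2$ show that no pair for play is $\theta D$-competitive. Thus $|\mathcal V_t|\le M(\theta D)\le|\mathcal T|$, and the test answers "far." If the formula is satisfiable, the candidates for guard do not represent $V_t$, so the test does not answer "far."

In case 2, first add bonuses with $\sigma=5\theta\ge\theta\Delta$ and a sufficiently fine inverse-polynomial mesh. By (6), both bonuses are below $w\rho/2$ with probability at least $1-2e^{-5}>0.98$. On that event, each comparison in Lemma 7 keeps its strict direction. The test therefore answers "far" with probability at least 0.48 on far formulas and at most 0.02 on satisfiable ones. A constant number of repetitions distinguishes them.

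It remains to choose the parameters. Under ETH, take $q=\lceil\sqrt v\rceil$, $\mathcal T=\{-1,1\}^q$, $w=1$ and a rational $\theta\le\rho/100$. Then (6) holds and $L=2^{O(\sqrt v)}$. With $K=1$, the test takes time $2^{O(\sqrt v)}$, a contradiction.

Under Gap-ETH, let $\theta_0=\rho/100$ and $j=\lfloor\rho/(100\theta)\rfloor$, so that $j\ge\rho/(200\theta)$. Apply Lemma 6 with a large constant $r$. Then (6) holds, and $q$ and $\mathcal T$ do not depend on $v$. For large $r$ we have $\ln(2|\mathcal T|)\le3r$. Taking $c_0=\nu\rho^2/480000$ gives

$$c_0\theta^{-2}\ln(2|\mathcal T|)\le c_0\cdot\frac{40000j^2}{\rho^2}\cdot3r=\frac{\nu q}4.$$

Since $n=O(v2^{v/q})$, the factor $K$ in the time limit is at most $2^{\nu v/4}v^{O(1)}$.

The construction and the polynomial factor cost $2^{Cv/q}v^{O(1)}$, where $C$ does not depend on $r$. Choose $r$ so large that $C/q\le\nu/4$. The test then takes time $2^{\nu v/2}v^{O(1)}$, contradicting Gap-ETH. □

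Under Gap-ETH, then, the exponent in Theorem 3 is optimal up to a constant factor, already at $\epsilon=0$. For fixed $p\le 1/2$, the exponent in Theorem 4 is optimal up to a factor $O(J^2)$.

## 7 Odds and ends

This section compares the results with earlier work and supplies the two postponed proofs.

### 7.1 Comparison to earlier work

After the witness algorithm, exact methods developed mainly from incremental pruning [Cassandra *et al.*, 1997]. Later versions substantially reduce the size of its linear programs [Feng and Zilberstein, 2004, Walraven and Spaan, 2017, Hansen and Bowman, 2020]. They still construct every $\mathcal Q_t^a$, and bonuses do not make these sets any smaller.

Fukuda [2004] lists the vertices of a Minkowski sum in time linear in their number, up to a polynomial in the input. Our `neighbors` is his adjacency computation, and the first bound of Theorem 3 should be regarded as known. Searching by local changes to a policy tree, and breaking ties lexicographically, come from [Littman, 1994].

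Regular belief grids were used for approximation by Lovejoy [1991]. Replacing a distribution by a small sample is the method of [Lipton *et al.*, 2003], developed further in [Cheng *et al.*, 2015]. There the sample size is set from known parameters, and the answer is approximate. Here the relevant vectors are the unknown output, and the regret game certifies that the grid suffices for an exact answer. The game itself, and the averaging argument in Lemma 4, are standard in online learning [Cesa-Bianchi and Lugosi, 2006].

Lemma 3 is related to the gap estimates of [Beier and Vöcking, 2004] and to the exponential shifts of [Miller *et al.*, 2013], whose analysis likewise avoids a union bound over competitors. Smoothed bounds on Pareto sets, such as [Moitra and O'Donnell, 2011], perturb many coefficients and bound the output size, with an exponent that grows with the dimension. We perturb one number per action and bound the work in terms of the output, in any dimension.

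### 7.2 A separating example

Here is a family on which Theorem 3 gives polynomial time without any noise. Let $m\ge2$. The states are $s_0$ and $(o,\pm)$ for $o=1,\dots,m$. Take $\mathcal V_{t-1}=\{\phi,-\phi\}$, where $\phi[s_0]=0$ and $\phi[o,\pm]=\pm1/\gamma$.

The action *test* pays nothing, draws $o$ uniformly and reports it. It moves $s_0$ and $(o,+)$ to $(o,+)$, and leaves $(o,-)$ in place. It moves any other state to $(o,+)$ or $(o,-)$ with equal probability. Therefore

$$Q_t^{\rm test}(b)=\frac1m\sum_o\big|b[s_0]+b[o,+]-b[o,-]\big|\le b[s_0]+\frac{1-b[s_0]}m.$$

All $2^m$ sign patterns occur, so $|\mathcal Q_t^{\rm test}|=2^m$.

For each $s\ne s_0$ there is also a repair action, which leads to $s_0$. It pays 0 in $s_0$, 2.1 in $s$, and 2 elsewhere. Thus $V_t(b)\ge2(1-b[s_0])$.

In the region of a test vector with any minus sign, $b[s_0]\le1/2$, and hence $V_t(b)-Q_t^{\rm test}(b)\ge1/4$. It follows that $M(1/5)=|\mathcal V_t|=2m+1$. The all-plus test vector and one repair vector show that $N(1/10)\le2$. Also $D\le3$. Theorem 3 with $\epsilon=\eta=1/10$ now gives polynomial time.

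Any algorithm that builds the Q-functions takes exponential time on this family. So does linear support [Cheng, 1988], which examines the corners of the regions of $V_t$ instead. On the face $b[s_0]=0$ we have $V_t(b)=2+\max_sb[s]/10$, so the uniform belief on every nonempty subset of the other $2m$ states is such a corner.

### 7.3 The local operations

**Proof of Lemma 1:** The face of a Minkowski sum maximizing a linear function is the sum of the maximizing faces of the summands. In particular, a vertex $\alpha$ of $P_a$ has unique choices $g_o$. Put

$$H=\{g-g_o:\ o\in\mathcal O,\ g\in G_{a,o},\ g\ne g_o\}.$$

The normal cone of $\alpha$ is $\{x:h\cdot x\le0\text{ for all }h\in H\}$. The vertex is the unique maximizer exactly where all these inequalities are strict.

For any action $a'$, the condition $Q_t^{a'}(b)\le y$ can be written linearly. Introduce variables $z_o$ with $z_o\ge g\cdot b$ for all $g\in G_{a',o}$, and require $R_{a'}\cdot b+\sum_oz_o\le y$. The strict version is written in the same way.

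*Seed.* For each $o$, choose the lexicographically largest maximizer of $g\cdot c$ in $G_{a,o}$. For small $\iota>0$, these are the unique maximizers at the positive vector $c+(\iota,\iota^2,\dots,\iota^n)$. The resulting candidate is therefore in $\mathcal Q_t^a$, and its region contains $c$.

*Neighbors.* The edges at $\alpha$ correspond to the facets of its full-dimensional normal cone. For each $h\in H$, seek $x$ with $h\cdot x=0$ and with $h'\cdot x\le-1$ for all $h'\in H$ that are not positive multiples of $h$. This system is feasible exactly when $h$ defines a facet. In that case, every maximizer of $x$ in $G_{a,o}$ is $g_o$ plus a nonnegative multiple of $h$. Taking the largest multiple for each $o$ gives the other end of the edge. There are at most $|\mathcal O||\mathcal V_{t-1}|$ such systems.

*Competitive.* First test whether some belief has $h\cdot b<0$ for all $h\in H$. This decides membership in $\mathcal Q_t^a$. Then test whether some belief has $h\cdot b\le0$ for all $h\in H$ and $Q_t^{a'}(b)\le\alpha\cdot b+\delta$ for all $a'$.

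*Needed.* We must decide whether, at some belief $b$, the vector $\alpha$ strictly beats every other point of every $P_{a'}$. For each $a'$, use a linear program to test whether $\alpha\in P_{a'}$.

- If it is not, impose $Q_t^{a'}(b)<\alpha\cdot b$.
- If it is, the program supplies a decomposition $\alpha=R_{a'}+\sum_o\bar g_o$ with $\bar g_o\in\mathrm{conv}\,G_{a',o}$. Impose $\bar g_o\cdot b>g\cdot b$ for all $o$ and all $g\in G_{a',o}\setminus\{\bar g_o\}$. These inequalities hold exactly when $\alpha$ is the unique maximizer over $P_{a'}$.

Some belief satisfies the combined system if and only if $\alpha\in\mathcal V_t$. □

### 7.4 Small sign families

Lemma 6 is a simple form of a known property of random sign vectors [Giannopoulos and Hartzoulaki, 2002]. We include a short argument.

**Proof of Lemma 6:** Fix $z$, and divide its coordinates into $r$ groups of size $j^2$. Let $\tau$ be a uniformly random sign vector. For a group with subvector $z'$, let $X$ be its contribution to $\tau\cdot z$. Then $X$ is symmetric, $E[X^2]=\|z'\|_2^2$ and $E[X^4]\le3\|z'\|_2^4$. The Paley–Zygmund inequality gives

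$$\Pr\big(X\ge\|z'\|_2/2\big)\ge3/32>1/11.$$

Also $\|z'\|_2\ge\|z'\|_1/j$. The groups are independent, so the set $\{\tau:\tau\cdot z\ge\|z\|_1/(2j)\}$ contains at least an $11^{-r}$ fraction of the cube.

Halfspaces in $\mathbb R^q$ have VC dimension $q+1$. By Sauer's lemma, at most $(2^q+1)^{q+1}\le2^{(q+1)^2}$ distinct sets arise as $z$ varies. A sample of $11^r(q+1)^2$ independent sign vectors misses any given one with probability at most $e^{-(q+1)^2}$. Some sample therefore meets them all. □

## 8 Contributions

The witness theorem on running time charges an exact update for every vector of every Q-function. This paper gave an exact algorithm that keeps that guarantee and adds two more. On every input, it pays only for the competitive vectors and for a grid whose size is quasi-polynomial at any fixed relative tolerance. After a random bonus is added to each action, its running time is, with probability $1-p$, quasi-polynomial in the input and the true output alone. The two main steps were a bound on near misses in terms of the realized output, and the use of minimax regret to certify that a local search is complete.

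The results are about complexity, and the constants in the exponents are too large to suggest a practical method. Two questions remain open. One is whether the factor $J^2$ in Theorem 4 can be removed. The other concerns repeated updates. Theorem 4 applies to each pass of value iteration when that pass receives fresh bonuses. It does not cover a single draw reused at every pass, because $\mathcal V_{t-1}$ would then depend on the noise. Theorem 3 has no such restriction.

## References

[Aaronson *et al.*, 2014] Aaronson, S.; Impagliazzo, R.; and Moshkovitz, D. 2014. AM with multiple Merlins. In *Proceedings of CCC*.

[Balas, 1998] Balas, E. 1998. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89.

[Beier and Vöcking, 2004] Beier, R. and Vöcking, B. 2004. Typical properties of winners and losers in discrete optimization. In *Proceedings of STOC*.

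[Braverman *et al.*, 2015] Braverman, M.; Ko, Y. K.; and Weinstein, O. 2015. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. In *Proceedings of SODA*.

[Cassandra *et al.*, 1997] Cassandra, A.; Littman, M. L.; and Zhang, N. L. 1997. Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. In *Proceedings of UAI*.

[Cesa-Bianchi and Lugosi, 2006] Cesa-Bianchi, N. and Lugosi, G. 2006. *Prediction, Learning, and Games.* Cambridge University Press.

[Cheng, 1988] Cheng, H.-T. 1988. *Algorithms for Partially Observable Markov Decision Processes.* Ph.D. Dissertation, University of British Columbia.

[Cheng *et al.*, 2015] Cheng, Y.; Cheung, H. Y.; Dughmi, S.; Emamjomeh-Zadeh, E.; Han, L.; and Teng, S.-H. 2015. Mixture selection, mechanism design, and signaling. In *Proceedings of FOCS*. arXiv:1508.03679.

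[Dinur, 2007] Dinur, I. 2007. The PCP theorem by gap amplification. *Journal of the ACM* 54(3).

[Dinur, 2016] Dinur, I. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128.

[Feng and Zilberstein, 2004] Feng, Z. and Zilberstein, S. 2004. Region-based incremental pruning for POMDPs. In *Proceedings of UAI*. arXiv:1207.4116.

[Fukuda, 2004] Fukuda, K. 2004. From the zonotope construction to the Minkowski addition of convex polytopes. *Journal of Symbolic Computation* 38(4).

[Giannopoulos and Hartzoulaki, 2002] Giannopoulos, A. and Hartzoulaki, M. 2002. Random spaces generated by vertices of the cube. *Discrete and Computational Geometry* 28.

[Hansen and Bowman, 2020] Hansen, E. and Bowman, T. 2020. Improved vector pruning in exact algorithms for solving POMDPs. In *Proceedings of UAI*, PMLR 124:1258–1267.

[Impagliazzo *et al.*, 2001] Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4).

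[Lipton *et al.*, 2003] Lipton, R. J.; Markakis, E.; and Mehta, A. 2003. Playing large games using simple strategies. In *Proceedings of EC*.

[Littman, 1994] Littman, M. L. 1994. The witness algorithm: Solving partially observable Markov decision processes. Technical Report CS-94-40, Brown University.

[Littman *et al.*, 1995] Littman, M. L.; Cassandra, A. R.; and Kaelbling, L. P. 1995. Efficient dynamic-programming updates in partially observable Markov decision processes. Technical Report CS-95-19, Brown University.

[Lovejoy, 1991] Lovejoy, W. S. 1991. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research* 39(1).

[Manurangsi and Raghavendra, 2017] Manurangsi, P. and Raghavendra, P. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*.

[Miller *et al.*, 2013] Miller, G. L.; Peng, R.; and Xu, S. C. 2013. Parallel graph decompositions using random shifts. In *Proceedings of SPAA*.

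[Moitra and O'Donnell, 2011] Moitra, A. and O'Donnell, R. 2011. Pareto optimal solutions for smoothed analysts. In *Proceedings of STOC*. arXiv:1011.2249.

[Schrijver, 1986] Schrijver, A. 1986. *Theory of Linear and Integer Programming.* Wiley.

[Spielman and Teng, 2004] Spielman, D. A. and Teng, S.-H. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51(3).

[Walraven and Spaan, 2017] Walraven, E. and Spaan, M. T. J. 2017. Accelerated vector pruning for optimal POMDP solvers. In *Proceedings of AAAI*.
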